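\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}

\title{A Short Proof of Order-optimality for One-shot Distributed Clustered Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper gives a short proof of the main theorem of Armacki, Bajovic, Jakovetic and Kar, which bounds the mean-squared error (MSE) of clustering locally trained models and averaging them within clusters. The proof rests on one inequality: with high probability, the distance from a local model to any point is controlled by the empirical gradient at that point. Applied at the population optimum, the inequality shows that the clusters are recovered. Applied one Newton step away from the optimum, it shows that averaging works. The only concentration tools are the scalar Chernoff bound and Bernstein's inequality for vectors. The resulting MSE bound is also sharper than the original, as it involves neither the dimension, nor the cluster separation, nor the size of the smallest cluster.
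\end{abstract}

\section{Introduction}

In distributed clustered learning, each of $m$ users holds $n$ samples from one of $K$ distributions, and it is not known which users share a distribution. Armacki et al.~\cite{odcl} proposed a family of methods for this problem, ODCL-$\mathcal{C}$, that communicates once. Users upload their empirical risk minimizers (ERMs), and the server clusters the ERMs and returns the cluster averages. Theorem~1 in~\cite{odcl} shows that, for $n$ above an explicit threshold, the MSE is order-optimal in the sample size.

Two facts have to be established. Every ERM must be close to its population optimum, so that the clustering is correct. The ERMs must also be nearly unbiased, so that averaging helps. In~\cite{odcl} these facts come from two separate and lengthy arguments. We derive both from the inequality
\begin{equation}\label{eq:intro}
\|\widehat{\theta}-\theta\|\le \frac{2}{\mu}\|\nabla f(\theta)\|+\frac{R}{n^{3/2}}\qquad\text{for all }\theta\in\Theta .
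\end{equation}
Here $f$ is a user's empirical loss, $\widehat\theta$ is its minimizer over a set $\Theta$ of radius $R$, and $\mu$ is the strong convexity constant of the \emph{population} loss. Since~\eqref{eq:intro} holds for all $\theta$ on a single event, we may insert a data-dependent guess for $\widehat\theta$. The right-hand side then involves only explicit sample averages, and no higher moments of the ERM are needed. Table~\ref{tab:compare} compares the two proofs.

\begin{table}[t]
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\centering\small
\begin{tabular}{p{0.17\textwidth}p{0.42\textwidth}p{0.31\textwidth}}
\toprule
Step & Proof in~\cite{odcl} & This paper\\
\midrule
Accuracy of each ERM & Excess risk theorem cited from~\cite{zyj} & \eqref{eq:intro} at the population optimum\\[2pt]
Separation of cluster means & Averaging lemma and Chebyshev's inequality & Triangle inequality\\[2pt]
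Averaging & Localization of the ERM, matrix tail and moment inequalities, a Banach space moment inequality, an iterated expansion, eighth moments & \eqref{eq:intro} at the Newton point, and a count of index pairings\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Contributions.} The paper makes two contributions.

$1)$ We prove Theorem~1 of~\cite{odcl} from three short lemmas, without using any earlier result on ERMs or on averaging.

$2)$ The same proof sharpens the theorem. The leading term of the MSE for cluster $k$ involves only that cluster, and in the sample requirement the dimension is no longer multiplied by the inverse squared separation.

\textbf{Literature review.} We describe the closest work and the ideas taken from it.

\emph{One-shot methods.} Zhang, Duchi and Wainwright~\cite{zdw} proved the rate $\mathcal{O}(1/(mn)+1/n^2)$ for averaging ERMs trained on a single distribution. They work under local moment assumptions, which our argument does not cover. The averaging lemma of~\cite{odcl} adapts their proof, and the recent work~\cite{tjs} also takes its upper bounds on local MSE and bias from~\cite{zdw}. From~\cite{odcl} we keep the reduction of cluster recovery to the accuracy of the ERMs, and the splitting of the MSE according to whether recovery succeeds. We know of no other proof of their theorem.

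\emph{Curvature of empirical losses.} The closest precedent for~\eqref{eq:intro} is due to Zhang, Yang and Jin~\cite{zyj}. They combine first-order optimality, a net and vector concentration, and they identify the regime $n\gtrsim (L/\mu)d\log n$ that we use. They control gradient differences with one endpoint at the population optimum. We let both endpoints vary and bound only the lower tail of a nonnegative scalar. The advantage of such lower tails is familiar from least squares~\cite{oliveira}. Nets are also used in~\cite{mbm} to transfer curvature from the population loss to the empirical loss.

\emph{Linearization.} Comparing the minimizer of a convex function with that of its quadratic approximation is classical, e.g.,~\cite{hp}. Kuchibhotla~\cite{kuchibhotla} gives deterministic bounds on the distance from an M-estimator to an arbitrary base point, and to the Newton iterate from it, under conditions on the empirical Hessian. Inequality~\eqref{eq:intro} plays a similar role and requires no Hessian.

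\textbf{Paper organization.} Sections~\ref{sec:problem} and~\ref{sec:method} recall the setting and the methods. Section~\ref{sec:theory} states the results and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $[m]=\{1,\dots,m\}$, and $\I_E$ for the indicator of an event $E$. Logarithms are natural. As in~\cite{odcl}, $a_n=\mathcal{O}(b_n)$ means that $a_n\le C_1b_n$ for a global constant $C_1$ and all $n$ from some $n_1$ on.

\section{Problem formulation and preliminaries}\label{sec:problem}

User $i\in[m]$ holds samples $x_{i1},\dots,x_{in}\in\mathcal{X}$ and has the empirical loss $f_i(\theta)=\frac1n\sum_{j}\ell(\theta;x_{ij})$, $\theta\in\Theta$. The population loss of a distribution $\mathcal{D}_k$ is $F_k(\theta)=\E_{X\sim\mathcal{D}_k}\ell(\theta;X)$, and $\theta_k^\star$ is its minimizer over $\Theta$. We work under the six assumptions of~\cite{odcl}.

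\begin{assumption}\label{a:first}
The users are partitioned into clusters $C_1,\dots,C_K$, $1<K\le m$. All samples are independent, and those of users in $C_k$ have law $\mathcal{D}_k$. Moreover, $D=\min_{k\ne l}\|\theta_k^\star-\theta_l^\star\|>0$.
\end{assumption}

\begin{assumption}
The set $\Theta\subset\{\theta\in\mathbb{R}^d:\|\theta\|\le R\}$ is compact and convex, and contains every $\theta_k^\star$ in its interior.
\end{assumption}

\begin{assumption}
For every $x$, the function $\ell(\cdot;x)$ is nonnegative, convex and $L$-smooth on $\Theta$, the latter meaning that its gradient is $L$-Lipschitz.
\end{assumption}

\begin{assumption}
Each $F_k$ is $\mu_k$-strongly convex on $\Theta$.
\end{assumption}

\begin{assumption}\label{a:hess}
For every $x$, the Hessian $\nabla^2\ell(\cdot;x)$ is $H_k$-Lipschitz on $\{\theta\in\Theta:\|\theta-\theta_k^\star\|\le\rho_k\}$, where $\rho_k>0$.
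\end{assumption}

\begin{assumption}\label{a:last}
For every $x$, we have $\|\nabla\ell(\theta_k^\star;x)\|\le N_k$, where $N_k>0$.
\end{assumption}

Note that $\mu_k\le L$ and $D\le 2R$. The derivatives of $\ell$ are bounded, so we may differentiate under the expectation. In particular, for $X\sim\mathcal{D}_k$ we have $\E\nabla\ell(\theta_k^\star;X)=0$, and $\Sigma_k=\E\nabla^2\ell(\theta_k^\star;X)$ satisfies $\mu_kI\preceq\Sigma_k\preceq LI$. Define
\[
\sigma_k^2=\E\|\nabla\ell(\theta_k^\star;X)\|^2\le N_k^2,\qquad
r_k=\min\{\rho_k,\operatorname{dist}(\theta_k^\star,\partial\Theta)\},\qquad
\gamma_k=\frac{\mu_k^2r_k^2}{6N_k^2}.
\]

\section{The ODCL-$\mathcal{C}$ family of methods}\label{sec:method}

\begin{definition}
Let $\alpha>1$. Points $\{a_i\}_{i\in[m]}$ are \emph{separable} with respect to a partition $\{C_k\}_{k\in[K]}$, with cluster means $\overline a_k$, if
\begin{equation}\label{eq:sep}
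\alpha\max_{k\in[K],\,i\in C_k}\|a_i-\overline a_k\|<\min_{k\ne l}\|\overline a_k-\overline a_l\|.
\end{equation}
A clustering algorithm is \emph{admissible} if, with suitable hyperparameters, it returns the partition whenever~\eqref{eq:sep} holds. The class of such algorithms is $\mathcal{C}$.
\end{definition}

The value of $\alpha$ depends on the algorithm; \cite{odcl} gives values for convex clustering and spectral $K$-means. A method in ODCL-$\mathcal{C}$ has two steps.

1) Each user $i$ sends a minimizer $\widehat\theta_i$ of $f_i$ over $\Theta$ to the server.

2) The server clusters $\{\widehat\theta_i\}_{i\in[m]}$ with an admissible algorithm and sends each user the average over that user's recovered cluster.

As in~\cite{odcl}, the server is taken to use suitable hyperparameters. We write $\widetilde\theta_k$ for the model received by any fixed user in $C_k$. It always lies in $\Theta$, and it equals $\overline\theta_k=\frac{1}{|C_k|}\sum_{i\in C_k}\widehat\theta_i$ when the true partition is recovered.

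\section{Theoretical guarantees}\label{sec:theory}

Section~\ref{subsec:main} states the bound that our proof gives. Section~\ref{subsec:comparison} recovers the theorem of~\cite{odcl} from it.

\subsection{Main results}\label{subsec:main}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:first}-\ref{a:last} hold. If $n\ge3$ and
\begin{equation}\label{eq:threshold}
\frac{n}{\log n}\ge\max_{k\in[K]}\left\{\frac{88Ld}{\mu_k}+\frac{420\,\alpha^2\sigma_k^2}{\mu_k^2D^2}+\frac{17\alpha}{D}\Big(\frac{N_k}{\mu_k}+R\Big)\right\},
\end{equation}
then ODCL-$\mathcal{C}$ recovers the true clusters with probability at least $1-3m/n^3$, and for all $k\in[K]$
\[
\E\|\widetilde\theta_k-\theta_k^\star\|^2\le\frac{2\sigma_k^2}{n|C_k|\mu_k^2}+144B_k+\frac{12R^2m}{n^3},
\]
where
\[
B_k=\frac1{n^2}\left(\frac{L^2N_k^2}{\mu_k^4}+\frac{H_k^2N_k^4}{\mu_k^6}\right)+\frac{R^2}{n^3}+\left(R^2+\frac{N_k^2}{n\mu_k^2}\right)e^{-\gamma_kn}.
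\]
\end{theorem}

\noindent\textit{Proof outline.} Let $i\in C_k$. Inequality~\eqref{eq:intro} at $\theta_k^\star$ places $\widehat\theta_i$ within $D/(4\alpha)$ of $\theta_k^\star$, which implies~\eqref{eq:sep}. Next, let $u_i=-\Sigma_k^{-1}\nabla f_i(\theta_k^\star)$. The gradient of $f_i$ at the Newton point $\theta_k^\star+u_i$ is of order $1/n$, so by~\eqref{eq:intro} the error $\widehat\theta_i-\theta_k^\star$ equals $u_i$ up to order $1/n$. The $u_i$ are independent and centered, so averaging divides their variance by $|C_k|$. The full proof is in Appendix~\ref{app:main}.

\begin{remark}
For fixed problem constants, the bound has the centralized order $1/(n|C_k|)$ whenever $|C_k|\le n$ and $m|C_k|\le n^2$.
\end{remark}

\subsection{Comparison with the original guarantee}\label{subsec:comparison}

Theorem~1 in~\cite{odcl} requires $n\ge3$ and
\begin{equation}\label{eq:old_threshold}
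\frac{n}{\log n}>\frac{16\alpha^2}{D^2}\max_{k\in[K]}M_k,
\end{equation}
where, with $\omega=3+\log 6R$ and $G_k=\max_{\Theta}\|\nabla F_k\|$,
\begin{align*}
M_k={}&16(3+\log2)\left(\frac{LF_k(\theta_k^\star)}{\mu_k^2}+\frac{RN_k}{\mu_k}\right)\\
&+\frac{64R^2L(3+\log2+d\omega)+2G_k+16RL(4+\log2+d\omega)}{\mu_k}.
\end{align*}
Its conclusion is
\begin{equation}\label{eq:old}
\E\|\widetilde\theta_k-\theta_k^\star\|^2=\mathcal{O}\left(\frac{N_k^2}{n|C_k|\mu_k^2}+\frac{\lambda_k}{n^2}+\frac{R^2m}{n^3}+\Big(dR^2+\frac{\tau_k}{n}\Big)de^{-\alpha_kn}+T_k\right),
\end{equation}
where we have collected in $T_k$ the terms that will not be needed:
\[
T_k=\frac{\upsilon_k}{n^2|C_k|}+\frac{\nu_k}{n^3}+\frac{R^2}{D^2}\sum_{l\in[K]}\left(\frac{N_l^2}{n|C_{(K)}|\mu_{\min}^2}+\frac{\lambda_l}{n^2}+\frac{\upsilon_l}{n^2|C_{(K)}|}+\frac{\nu_l}{n^3}+\Big(dR^2+\frac{\tau_l}{n}\Big)de^{-\alpha_{\min}n}\right).
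\]
Here $C_{(K)}$ is the smallest cluster, the minima are over clusters, and $\lambda_k,\tau_k,\alpha_k,\upsilon_k,\nu_k$ are the nonnegative constants defined in~\cite[Lemma~4]{odcl}. Their definitions presuppose $\rho_k<1$ and $\log d>0$, so we take $\rho_k<1$ and read $\log d$ as $\log 2$ when $d=1$.\footnote{For fixed $m$ neither convention matters, since the bound in Theorem~\ref{thm:main} is its first term plus $o(1/n)$. The exponent $\alpha_k$, which is unrelated to $\alpha$, also contains an unspecified constant $c_1$ from a sub-Gaussian tail bound. That bound forces $c_1\ge1$ already for random signs.} We use only the following, which can be read off from those definitions:
\begin{equation}\label{eq:constants}
\lambda_k\ge\frac{L^2N_k^2\log^22}{\mu_k^4}+\frac{H_k^2N_k^4}{\mu_k^6},\qquad
\tau_k\ge\frac{N_k^2}{\mu_k^2},\qquad
\alpha_k\le\frac{\mu_k^2\rho_k^2}{8N_k^2}.
\end{equation}

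\begin{corollary}\label{cor:old}
Let Assumptions~\ref{a:first}-\ref{a:last} hold.

1) Theorem~1 in~\cite{odcl} holds. The constant $C_1$ implicit in~\eqref{eq:old} is absolute, and $n_1$ depends on $m$ and the cluster sizes only through $\alpha$.

2) Suppose also that (i) $\ell(\cdot;x)$ is nonnegative and $L$-smooth on all of $\mathbb{R}^d$; (ii) $r_k=\rho_k$ for all $k$, i.e., the balls in Assumption~\ref{a:hess} lie in $\Theta$; (iii) $R\ge1/80$. Then~\eqref{eq:old} holds with an absolute constant for every $n\ge3$ satisfying~\eqref{eq:old_threshold}.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:main} and part 1) do not use (i)-(iii). Part 2) is the stronger reading of~\eqref{eq:old} in which no $n_1$ is allowed, and its conditions are implicit in the original proof. Condition (i) underlies the bound on $\sigma_k^2$ in terms of $LF_k(\theta_k^\star)$ that enters through~\cite{zyj}. Condition (ii) is used in~\cite{odcl} when the gradient at the ERM is set to zero, and is explicit in~\cite{zdw}. The derivation of $M_k$ treats $\log2+d\log6R$ as nonnegative, which implies (iii).
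\end{remark}

\begin{remark}
The stronger reading is false under Assumptions~\ref{a:first}-\ref{a:last} alone. Take $\Theta=[-1,1]^2$, $\ell(\theta;x)=\frac12\|\theta-x\|^2$, $\rho_k=\frac12$, $H_k=1$, and two clusters of $n$ users. Let $\theta_1^\star=-\theta_2^\star=(1-\frac1n,0)$, with samples $\theta_k^\star\pm(1,0)$ and fair signs. For fixed $\alpha$ and large $n$, \eqref{eq:old_threshold} holds and the right-hand side of~\eqref{eq:old} has order $n^{-2}$. For $i\in C_1$, the first coordinate of $\widehat\theta_i-\theta_1^\star$ is $\min\{\overline s,1/n\}$, where $\overline s$ is an average of $n$ signs, so the bias has order $n^{-1/2}$. Clustering fails with exponentially small probability, hence the MSE has order $1/n$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Both parts of the analysis of ODCL-$\mathcal{C}$ follow from a single error bound for the local ERM, evaluated at two points. The Lipschitz Hessian is used once, in a Taylor expansion at an explicit point. The same argument removes the dimension and the separation from the MSE bound.

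\begin{thebibliography}{99}\small
\bibitem{odcl} A.~Armacki, D.~Bajovic, D.~Jakovetic and S.~Kar. A one-shot framework for distributed clustered learning in heterogeneous environments. arXiv:2209.10866, 2022.
\bibitem{zyj} L.~Zhang, T.~Yang and R.~Jin. Empirical risk minimization for stochastic convex optimization: $O(1/n)$- and $O(1/n^2)$-type of risk bounds. \emph{COLT}, 2017. arXiv:1702.02030.
\bibitem{zdw} Y.~Zhang, J.~C.~Duchi and M.~J.~Wainwright. Communication-efficient algorithms for statistical optimization. \emph{Journal of Machine Learning Research}, 14, 2013. arXiv:1209.4129.
\bibitem{tjs} P.~Tepav\v{c}evi\'c, D.~Jakoveti\'c and M.~Savi\'c. One-shot distributed learning via weighted averaging with server-side information. arXiv:2611.04700, 2026.
\bibitem{oliveira} R.~I.~Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probability Theory and Related Fields}, 166, 2016.
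\bibitem{mbm} S.~Mei, Y.~Bai and A.~Montanari. The landscape of empirical risk for nonconvex losses. \emph{Annals of Statistics}, 46, 2018. arXiv:1607.06534.
\bibitem{hp} N.~L.~Hjort and D.~Pollard. Asymptotics for minimisers of convex processes. Preprint, 1993. arXiv:1107.3806.
\bibitem{kuchibhotla} A.~K.~Kuchibhotla. Deterministic inequalities for smooth M-estimators. arXiv:1809.05172, 2018.
\bibitem{dp} D.~P.~Dubhashi and A.~Panconesi. \emph{Concentration of Measure for the Analysis of Randomized Algorithms}. Cambridge University Press, 2009.
\bibitem{pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22, 1994. arXiv:1208.2200.
\end{thebibliography}

\appendix

\section{Outline}

Appendix~\ref{app:main} proves Theorem~\ref{thm:main} and Appendix~\ref{app:cor} proves Corollary~\ref{cor:old}. We use two standard inequalities for the average $\overline Z$ of $n$ independent copies of $Z$.

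1) \emph{Chernoff's bound}~\cite[Theorem~1.1]{dp}. If $0\le Z\le b$, then
\begin{equation}\label{eq:chernoff}
\Prob\big(\overline Z<\tfrac12\E Z\big)\le\exp\left(-\frac{n\,\E Z}{8b}\right).
\end{equation}

2) \emph{Bernstein's inequality}, the usual weakening of the Bennett bound in~\cite[Theorem~3.4]{pinelis}. If $Z\in\mathbb{R}^d$, $\E Z=0$, $\|Z\|\le b$ and $\E\|Z\|^2\le s^2$, then for $t>0$
\begin{equation}\label{eq:bernstein}
\Prob\big(\|\overline Z\|>t\big)\le2\exp\left(-\frac{nt^2}{2s^2+2bt/3}\right).
\end{equation}

\section{Main results}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

In the lemmas we fix a user $i\in C_k$ and drop the subscripts $i$ and $k$. We assume $n\ge3$ and $n\ge88(L/\mu)d\log n$, as guaranteed by~\eqref{eq:threshold}, and put $\varepsilon=Rn^{-3/2}$.

\begin{lemma}\label{lm:key}
There is an event $E$ with $\Prob(E^{\mathsf c})\le n^{-3}$ on which
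\[
\|\widehat\theta-\theta\|\le\frac2\mu\|\nabla f(\theta)\|+\varepsilon\qquad\text{for all }\theta\in\Theta.
\]
\end{lemma}

\begin{proof}
Define
\[
\Phi(\theta,\theta')=\langle\nabla f(\theta)-\nabla f(\theta'),\theta-\theta'\rangle-\frac\mu2\|\theta-\theta'\|^2 .
\]
For fixed $\theta\ne\theta'$, the inner product is an average of $n$ IID variables. They lie in $[0,L\|\theta-\theta'\|^2]$ by convexity and smoothness of $\ell$, and have mean at least $\mu\|\theta-\theta'\|^2$ by strong convexity of $F$. Hence~\eqref{eq:chernoff} gives $\Prob(\Phi(\theta,\theta')<0)\le e^{-n\mu/(8L)}\le n^{-11d}$.

Let $h=3R/n^4$. A maximal $h$-separated subset of $\Theta$ is an $h$-net, and by comparing volumes it has at most $(1+2R/h)^d\le n^{4d}$ points. Let $E$ be the event that $\Phi\ge0$ on all pairs of net points. Then $\Prob(E^{\mathsf c})\le n^{8d-11d}\le n^{-3}$. In each argument, $\Phi$ is Lipschitz with constant $4LR+2\mu R\le6LR$. Since $n\ge72L/\mu$, on $E$ we get
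\[
\Phi\ge-12LRh=-\frac{36LR^2}{n^4}\ge-\frac\mu2\varepsilon^2\qquad\text{on }\Theta\times\Theta .
\]
Take $\theta'=\widehat\theta$ and use the optimality condition $\langle\nabla f(\widehat\theta),\theta-\widehat\theta\rangle\ge0$. For $s=\|\widehat\theta-\theta\|$ this gives $s^2\le\frac2\mu\|\nabla f(\theta)\|s+\varepsilon^2$. If $s\le\varepsilon$ the claim is trivial, and otherwise it follows on dividing by $s$.
\end{proof}

The next lemma is the classical fourth moment count for independent sums.

\begin{lemma}\label{lm:pairs}
Let $(Y_j,z_j)$, $j\in[n]$, be independent pairs of a matrix and a vector, with $\E Y_j=0$, $\E z_j=0$, $\|Y_j\|\le a$ and $\|z_j\|\le b$. Then their averages satisfy $\E\|\overline Y\overline z\|^2\le3a^2b^2/n^2$.
\end{lemma}

\begin{proof}
We have $\E\|\overline Y\overline z\|^2=n^{-4}\sum_{p,q,s,t}\E\langle Y_pz_q,Y_sz_t\rangle$. A term vanishes if some index occurs exactly once. At most $3n^2$ terms remain, and each is at most $a^2b^2$.
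\end{proof}

\begin{lemma}\label{lm:linear}
Let $u=-\Sigma^{-1}\nabla f(\theta^\star)$ and $w=\widehat\theta-\theta^\star-u$. Then $\E\|w\|^2\le72B$.
\end{lemma}

\begin{proof}
Put $z_j=-\Sigma^{-1}\nabla\ell(\theta^\star;x_j)$ and $Y_j=\nabla^2\ell(\theta^\star;x_j)-\Sigma$, so that $u=\overline z$. Both are centered. We have $\|z_j\|\le b:=N/\mu$, and $\|Y_j\|\le L$ because $Y_j$ is a difference of two matrices between $0$ and $LI$.

If $\|u\|\le r$, then $\theta^\star+u\in\Theta$. Since $\nabla f(\theta^\star)+\nabla^2f(\theta^\star)u=\overline Yu$, Taylor's formula and Assumption~\ref{a:hess} then give
\[
\|\nabla f(\theta^\star+u)\|\le\|\overline Yu\|+\frac H2\|u\|^2 .
\]
In this case we apply Lemma~\ref{lm:key} at $\theta^\star+u$ on $E$, and use $\|w\|\le2R$ on $E^{\mathsf c}$. If $\|u\|>r$, we use $\|w\|\le2R+\|u\|$. Thus, in all cases,
\begin{equation}\label{eq:pointwise}
\|w\|\le\frac2\mu\|\overline Yu\|+\frac H\mu\|u\|^2+\varepsilon+2R\,\I_{E^{\mathsf c}}+2R\,\I_{\{\|u\|>r\}}+\|u\|\,\I_{\{\|u\|>r\}}.
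\end{equation}
Lemma~\ref{lm:pairs}, applied to $(Y_j,z_j)$ and to $(z_j^\top,z_j)$, gives $\E\|\overline Yu\|^2\le3L^2b^2/n^2$ and $\E\|u\|^4\le3b^4/n^2$. The probability $p=\Prob(\|u\|>r)$ is zero if $r\ge b$, and otherwise~\eqref{eq:bernstein} gives $p\le2e^{-nr^2/(3b^2)}=2e^{-2\gamma n}$. Square the six-term sum~\eqref{eq:pointwise} and take expectations, using Cauchy-Schwarz for the last term, to get
\[
\E\|w\|^2\le6\left(\frac{12L^2b^2+3H^2b^4}{\mu^2n^2}+\frac{5R^2}{n^3}+4R^2p+\frac{b^2}{n}\sqrt{3p}\right)\le72B.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Clustering.} Let $i\in C_k$ and $t=0.12\,\mu_kD/\alpha$. By~\eqref{eq:threshold} we have $n/\log n\ge6\sigma_k^2/t^2+2N_k/t$, so~\eqref{eq:bernstein} gives $\Prob(\|\nabla f_i(\theta_k^\star)\|>t)\le2n^{-3}$. Also $n\ge17\alpha R/D$ and $n\ge88$, so $\varepsilon\le0.01D/\alpha$. By Lemma~\ref{lm:key} at $\theta_k^\star$ and a union bound, the event
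\[
\Psi=\left\{\|\widehat\theta_i-\theta_k^\star\|\le\frac{D}{4\alpha}\ \text{ for all }k\in[K],\ i\in C_k\right\}
\]
has probability at least $1-3m/n^3$. On $\Psi$ each mean $\overline\theta_k$ is also within $D/(4\alpha)$ of $\theta_k^\star$, so
\[
\alpha\max_{k\in[K],\,i\in C_k}\|\widehat\theta_i-\overline\theta_k\|\le\frac D2<D-\frac{D}{2\alpha}\le\min_{k\ne l}\|\overline\theta_k-\overline\theta_l\|.
\]
This is~\eqref{eq:sep}. Hence the true clusters are recovered on $\Psi$, and
\[
\E\|\widetilde\theta_k-\theta_k^\star\|^2\le\E\|\overline\theta_k-\theta_k^\star\|^2+4R^2\,\Prob(\Psi^{\mathsf c})\le\E\|\overline\theta_k-\theta_k^\star\|^2+\frac{12R^2m}{n^3}.
\]

\emph{Averaging.} For $i\in C_k$, write $\widehat\theta_i-\theta_k^\star=u_i+w_i$ as in Lemma~\ref{lm:linear}. The $u_i$ are independent and centered, with $\E\|u_i\|^2\le\sigma_k^2/(n\mu_k^2)$. Therefore
\[
\E\|\overline\theta_k-\theta_k^\star\|^2\le2\,\E\Big\|\frac1{|C_k|}\sum_{i\in C_k}u_i\Big\|^2+\frac2{|C_k|}\sum_{i\in C_k}\E\|w_i\|^2\le\frac{2\sigma_k^2}{n|C_k|\mu_k^2}+144B_k.\qedhere
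\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:old}}\label{app:cor}

\begin{proof}
By $\sigma_k\le N_k$ and~\eqref{eq:constants}, every non-exponential term in Theorem~\ref{thm:main} is at most an absolute constant times one of the first three terms in~\eqref{eq:old}. It remains to check~\eqref{eq:threshold} and to bound the exponential term of $B_k$.

1) For all $n$ beyond some $n_1$, condition~\eqref{eq:threshold} holds and the exponential term is at most $R^2/n^3$. Neither requirement involves $m$ or the cluster sizes, except through $\alpha$.

2) By (ii) and~\eqref{eq:constants} we have $\gamma_k\ge\alpha_k$, so the exponential term is at most the fourth term in~\eqref{eq:old}. By (i), a gradient step of size $1/L$ gives $0\le\ell(\theta_k^\star;x)-\|\nabla\ell(\theta_k^\star;x)\|^2/(2L)$, so $\sigma_k^2\le2LF_k(\theta_k^\star)$. Using $1\le2R\alpha/D$ and $1\le Ld/\mu_k$, the expression in braces in~\eqref{eq:threshold} is at most
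\[
\frac{\alpha^2}{D^2}\left(\frac{840LF_k(\theta_k^\star)}{\mu_k^2}+\frac{34RN_k}{\mu_k}+\frac{386R^2Ld}{\mu_k}\right)\le\frac{16\alpha^2M_k}{D^2}.
\]
The last step holds because $256(3+\log2)>840$, and because (iii) gives $\omega>0.4$ and so $1024\,\omega>386$. Hence~\eqref{eq:old_threshold} implies~\eqref{eq:threshold}.
\end{proof}

\end{document}
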